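\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Convex-Link MOFM-Nav: Exponential Ordering-Flexible Navigation Without Derivative Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies single-integrator robots that must reach a parametrized $m$-dimensional manifold and travel on it around a known virtual target, in a formation whose ordering is not assigned. The guiding vector field of Hu, Yao and Cao for this task assumes bounded first and second derivatives of the parametrization and comes with no convergence rate. We show that it can fail on a paraboloid and has no locally uniform rate even on a plane.

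We then design a distributed law in which neighbors store their relative virtual coordinates when they first meet, which makes the team potential strongly convex. For every $C^2$ parametrization and all initially separated virtual coordinates, the team converges to a single formation. Its distance from that formation at time $t$ is at most $(\|z(0)\|+2\|\Phi(0)\|)e^{-ct}$, where $z$ and $\Phi$ are the stacked target and manifold errors and $c$ is the gain. The constants depend on neither the manifold nor the number of robots. A time-scaled version finishes at a prescribed time, and a memoryless version converges asymptotically under the same assumptions. If the manifold has positive codimension and is uniformly embedded around the target, a clocked entry maneuver with proximity sensing also keeps initially separated robots physically apart at all times.
\end{abstract}

\section{Introduction}

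Inspection, escorting and monitoring missions often ask a robot team to travel on a curved set. When the robots are interchangeable, there is no need to give each one a place in the formation. An operator still needs to know which manifolds can be followed, how long the formation takes to settle, and whether robots can collide on the way.

\subsection{Related Works}

Guiding vector fields (GVFs) become free of singular points when the path parameter is treated as a virtual coordinate \cite{yao21}. Exchanging these coordinates gives formations with fixed orderings \cite{yao23}. Flexible orderings were obtained for paths in \cite{hu23} and for surfaces in \cite{hu24}, by balancing attraction to a virtual target against radial repulsion. Hu, Yao and Cao \cite[Theorem~1]{hu25} extended this design to $m$-dimensional manifolds and named the task on-manifold ordering-flexible multi-robot navigation (\emph{MOFM-Nav}). Theirs is the most general result on this task that we know of.

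Both \cite{hu24} and \cite{hu25} require bounded first and second derivatives of the parametrization. The theorem of \cite{hu25} gives no rate, and its invariance argument concerns the set of balanced configurations, not convergence to one of them. Its separation guarantee is for virtual coordinates only.

Recent work treats related questions when the formation is prescribed. A reactive collision-avoidance field is combined with a cooperative GVF in \cite{xiao}. A planned path of shapes is followed exponentially in \cite{rando}, at a rate set by the algebraic connectivity of a fixed graph and without collisions for small initial errors. Planar formation control on a fixed tree is made convex by a change of coordinates in \cite{trees}. In MOFM-Nav, neither the graph nor the shape is given.

Several of our ingredients are known. Moving along the tangent at the actual parameter velocity comes from maneuvering control \cite{skjetne} and is used in \cite{rando}, together with a normalized reaction term. Adding links with hysteresis and then preserving them follows \cite{ji}. Replacing a distance constraint by a half-space is standard in trajectory planning \cite{morgan,zhou}. The new step is to fix one convex constraint at each first encounter, and to bound the remaining path length of the whole team uniformly across all encounters.

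\subsection{Contribution}

Throughout, the robots are single integrators, they all know the target, and their virtual coordinates start separated, as in \cite{hu25}.
\begin{enumerate}
\item With one stored vector per neighbor, we achieve MOFM-Nav for every $C^2$ parametrization. Convergence to a single formation is exponential, at a rate independent of the manifold and the team size (Theorem~\ref{th:main}). For on-manifold starts, the law is worst-case optimal for a quadratic cost (Corollary~\ref{co:opt}). With a common clock, it can finish at any prescribed time (Corollary~\ref{co:time}).
\item We remove the derivative bounds without using memory as well, and prove convergence to a single formation, though without a uniform rate (Theorem~\ref{th:static}).
\item Under the embedding, sensing and initial-distance conditions {\bf A2--A3}, a sufficiently fast sampled entry maneuver guarantees physical collision avoidance for all time (Theorem~\ref{th:safe}).
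\end{enumerate}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $s_+=\max\{s,0\}$. For vectors indexed by robots, $z_{ik}=z_i-z_k$, $z$ is the stack of all $z_i$, and $\bar z$ is their mean.

Sections~\ref{s:pre} and~\ref{s:prob} give the model and the problem. Section~\ref{s:des} presents the controller, and Section~\ref{s:conv} analyzes it. Section~\ref{s:ver} applies the results to specific manifolds, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

\subsection{Multi-Robot System}

Robot $i\in\{1,\dots,N\}$, $N\ge2$, has a position $x_i\in\R^n$ and virtual coordinates $\omega_i\in\R^m$, with
\[
\dot x_i=u_i,\qquad \dot\omega_i=u_i^\omega .
\]
The virtual target is a $C^1$ curve $\omega_*:[0,\infty)\to\R^m$ with velocity $v=\dot\omega_*$. The case in \cite{hu25} is $v=(-1)^n[1,\dots,1]\tr$. Every robot knows $\omega_*(t)$ and $v(t)$, and we put $z_i=\omega_i-\omega_*$. A safe radius $r>0$ and a sensing radius $R>r$ are given. Robot $i$ can read $\omega_k$ when $\|z_{ik}\|\le R$.

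\subsection{$m$-D Manifold}

The desired manifold of robot $i$ is $\mathcal M_i=f_i(\R^m)$, where $f_i:\R^m\to\R^n$ is of class $C^2$. Define
\[
\Phi_i=x_i-f_i(\omega_i),\qquad F_i=Df_i(\omega_i)\in\R^{n\times m}.
\]
Then $\operatorname{dist}(x_i,\mathcal M_i)\le\|\Phi_i\|$ and $\dot\Phi_i=u_i-F_iu_i^\omega$.

\subsection{Coordinated GVF With Radial Repulsion}

With common gains $k_0,c>0$, the controller of \cite{hu25} is
\begin{equation}\label{old}
u_i=F_iv-k_0\Phi_i,\qquad u_i^\omega=v+k_0F_i\tr\Phi_i+\delta_i^0 .
\end{equation}
Here $\delta^0=-\nabla U^0$, where
\begin{equation}\label{U0}
U^0(z)=\frac c2\|z\|^2+\sum_{i<k}\int_{\|z_{ik}\|}^{R}\alpha(s)\,ds
\end{equation}
and $\alpha(s)=(R-s)_+^2/(s-r)^2$ is the repulsion chosen there. On the domain where all $\|z_{ik}\|>r$, the function $U^0$ is $C^2$ and has compact sublevel sets.

Under \eqref{old} we have $\dot\Phi_i=-k_0\Phi_i-F_i\dot z_i$. Hence, as in \cite{hu24}, $V=\frac{k_0}2\|\Phi\|^2+U^0$ satisfies
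\begin{equation}\label{oldV}
\dot V=-k_0^2\|\Phi\|^2-\|\dot z\|^2 .
\end{equation}

\section{Problem Formulation}\label{s:prob}

\begin{definition}[MOFM-Nav, after \cite{hu25}]
The team achieves MOFM-Nav if the following hold as $t\to\infty$.
\begin{itemize}
\item {\bf C1 (Convergence):} $\Phi\to0$.
\item {\bf C2 (Maneuvering):} $\dot\omega_i-v\to0$ for every $i$.
\item {\bf C3 (Coordination):} (a) $\bar z\to0$. (b) Every $\|z_{ik}\|$, $i\ne k$, has a limit larger than $r$. This limit is smaller than $R$ if the two robots still act on each other in the limit.
\end{itemize}
\end{definition}

For constant $v\ne0$, {\bf C2} gives the common nonzero limiting velocity required in \cite{hu25}. The upper bound in {\bf C3}(b) is stated there for all sensed pairs. It must exempt force-free pairs at distance exactly $R$, which occur under \eqref{old} too (take $2s=R$ in Example~\ref{ex:saddle}).

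\begin{problem}
Find a distributed law, invariant under relabeling of the robots, that achieves {\bf C1--C3} for all $C^2$ maps $f_i$ at a rate independent of $N$ and of the $f_i$.
\end{problem}

We solve this problem under one assumption, also made in \cite{hu25}.
\begin{itemize}
\item {\bf A1} $\|z_{ik}(0)\|>r$ for all $i\ne k$.
\end{itemize}
Two further assumptions are used only for physical collision avoidance.
\begin{itemize}
\item {\bf A2} All $f_i$ equal one map $f$, and $m<n$. There is $\mu>0$ such that $\|f(\omega)-f(\omega')\|\ge\mu\|\omega-\omega'\|$ whenever $t\ge0$ and $\omega,\omega'$ lie within $(N-1)R/2$ of $\omega_*(t)$.
\item {\bf A3} For some $d\in(0,\mu r]$ and $\epsilon\in(0,1)$, all pairs satisfy $\|x_{ik}(0)\|>(1+\epsilon)d$. The robots share a clock and know the curve $\omega_*$ in advance. They sense and communicate within the physical distance $(1+2\epsilon)d/(1-\epsilon)$.
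\end{itemize}
Assumption {\bf A2} ensures that separated virtual coordinates near the target represent separated points of the manifold.

\section{Algorithm Design}\label{s:des}

\subsection{Two Obstacles}

The following examples show that a better analysis of \eqref{old} would not solve Problem~1.

\begin{example}[Failure on a paraboloid]\label{ex:par}
Let $f_i(\omega)=(\omega,\|\omega\|^2/2)$ and $\omega_*(t)=(t+t_0)v$, with constant $v\ne0$ and $t_0>0$. Fix initial errors $\Phi(0),z(0)$ satisfying {\bf A1} and $v\tr\bar z(0)\ne0$. Then $V_0=V(0)$ does not depend on $t_0$.

Let $\phi_i$ be the last entry of $\Phi_i$, and put $p_i=\phi_i+\|z_i\|^2/2$. Under \eqref{old}, $\dot\phi_i=-k_0\phi_i-\omega_i\tr\dot z_i$, so
\[
v\tr\dot z_i=-\frac{k_0\phi_i+\dot p_i}{t+t_0}.
\]
By \eqref{oldV}, $\int_0^\infty k_0^2\phi_i^2\,dt\le V_0$ and $|p_i|\le p_0:=\sqrt{2V_0/k_0}+V_0/c$. Apply the Cauchy--Schwarz inequality to the first term and integrate the second by parts. For all $t\ge0$,
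\[
|v\tr(z_i(t)-z_i(0))|\le\sqrt{V_0/t_0}+2p_0/t_0 .
\]
Thus, for any gains, {\bf C3}(a) fails once $t_0$ is large enough.
\end{example}

\begin{example}[No uniform rate on a plane]\label{ex:saddle}
Let $N=3$, $m\ge2$ and $f_i(\omega)=(\omega,0)$. In the variables $(x_i-f_i(\omega_*),z_i)$, the closed loop under \eqref{old} is the gradient flow of $V$. By the intermediate value theorem, some $s\in(r,R)$ satisfies $cs=\alpha(s)+\alpha(2s)$. If $\e_1,\e_2$ are orthonormal, then $\Phi=0$, $z=(-s\e_1,0,s\e_1)$ is an equilibrium.

Vary $z$ in the direction $(\e_2,-2\e_2,\e_2)$, keeping $\Phi=0$. Since $\alpha(s)\ge cs/2$, the second derivative of $V$ is $6c-18\alpha(s)/s\le-3c$. The unstable manifold theorem gives a nonconstant solution that tends to the equilibrium as $t\to-\infty$. Its $z$-part is nonconstant, since otherwise $\dot\Phi=-k_0\Phi$ would force $\Phi=0$.

Time shifts of this solution start arbitrarily near the equilibrium, and their $z$-parts move by a fixed amount arbitrarily late. Hence no bound on $\|z(t)-\lim z\|$ that tends to zero holds uniformly on a neighborhood of the equilibrium.
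\end{example}

\subsection{Decoupling the Manifold Error}

To overcome the first obstacle, we apply the coordination input $\delta_i\in\R^m$ along the tangent of the manifold and normalize the convergence term. With $G_i=(I_n+F_iF_i\tr)^{-1}$, set
\begin{equation}\label{law}
\begin{aligned}
u_i&=F_i(v+\delta_i)-2c\,G_i\Phi_i,\\
u_i^\omega&=v+\delta_i+2c\,F_i\tr G_i\Phi_i .
\end{aligned}
\end{equation}

\begin{lemma}\label{le:dec}
For any choice of $\delta$, the law \eqref{law} gives
\begin{equation}\label{err}
\dot\Phi=-2c\Phi,\qquad \dot z=\delta+b,\qquad \|b\|\le\beta:=c\|\Phi\|,
\end{equation}
where $b_i=2cF_i\tr G_i\Phi_i$. In particular, $\dot\beta=-2c\beta$.
\end{lemma}

\begin{proof}
We have $u_i-F_iu_i^\omega=-2c(I_n+F_iF_i\tr)G_i\Phi_i=-2c\Phi_i$. The singular values of $F_i\tr G_i$ are $s/(1+s^2)\le1/2$, where $s$ ranges over those of $F_i$.
\end{proof}

\subsection{Convex-Link Controller Design}

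To overcome the second obstacle, we replace radial repulsion by a convex interaction. Fix any $\rho\in(r,R)$. Robots $i$ and $k$ become \emph{linked} at the first time $t\ge0$ with $\|z_{ik}(t)\|\le\rho$, and they stay linked. At that time robot $i$ stores $a_{ik}=z_{ik}(t)$, so $a_{ki}=-a_{ik}$. Let $\mathcal N_i(t)$ be the set of robots linked to $i$.

Put $\eta(s)=(1-s)_+^3/s$ for $s>0$. For $r<\|a\|\le\rho$, define the open convex set
\[
C_a=\{y\in\R^m: a\tr y/\|a\|>r,\ \|y\|<R\}.
\]
It contains $a$ and lies in the shell $r<\|y\|<R$. On $C_a$, let
\[
\psi_a(y)=\eta\Big(\frac{a\tr y/\|a\|-r}{\|a\|-r}\Big)+\eta\Big(\frac{R^2-\|y\|^2}{R^2-\rho^2}\Big).
\]
The coordination input in \eqref{law} is
\begin{equation}\label{delta}
\delta_i=-cz_i-\sum_{k\in\mathcal N_i(t)}\nabla\psi_{a_{ik}}(z_{ik}).
\end{equation}
This rule uses neither $N$ nor the labels, and it assigns no ordering. The associated potential is
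\[
U_t(z)=\frac c2\|z\|^2+\sum_{i<k,\ k\in\mathcal N_i(t)}\psi_{a_{ik}}(z_{ik}).
\]
Its domain $\Omega_t$ is the open convex set where $z_{ik}\in C_{a_{ik}}$ for all linked pairs.

\begin{lemma}\label{le:cvx}
We have $\psi_a\ge0$, $\psi_a(a)=0$, $\nabla\psi_a(a)=0$ and $\delta=-\nabla U_t$. If $\Omega_t\neq\emptyset$, then $U_t$ is $C^2$, has compact sublevel sets in $\Omega_t$, and satisfies $\nabla^2U_t\succeq cI$. Its unique minimizer $z_t^\circ$ obeys
\begin{equation}\label{PL}
\frac c2\|z-z_t^\circ\|^2\le U_t(z)-U_t(z_t^\circ)\le\frac1{2c}\|\nabla U_t(z)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $(0,1]$, $\eta''(s)=2/s^3-2\ge0$, and $\eta,\eta',\eta''$ vanish at $1$. So $\eta$ is $C^2$, convex and nonincreasing, and $\eta(0^+)=\infty$. Both arguments of $\eta$ in $\psi_a$ are concave in $y$. Therefore $\psi_a$ is convex, and it tends to infinity at the boundary of $C_a$. At $y=a$ both arguments are at least $1$, so $\psi_a$ and its gradient vanish.

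The identity $\psi_{-a}(-y)=\psi_a(y)$ gives $\delta=-\nabla U_t$. The quadratic term makes $U_t$ coercive and $c$-strongly convex, and \eqref{PL} is the standard consequence of strong convexity.
\end{proof}

\section{Convergence Analysis}\label{s:conv}

\subsection{Exponential MOFM-Nav}

In this subsection {\bf A1} holds and the controller is \eqref{law}, \eqref{delta}. An \emph{event} is a time at which links are created. We write
\[
g=\nabla U_t(z(t)),\qquad \Lambda_0=\|z(0)\|+2\|\Phi(0)\| .
\]
We first check that the controller is always defined.

\begin{lemma}\label{le:well}
There is a unique solution on $[0,\infty)$. Its inputs are continuous, and $U_t(z(t))\le c\Lambda_0^2/2$. At all times, every pair satisfies $\|z_{ik}\|>r$, every linked pair satisfies $\|z_{ik}\|<R$, and $|\mathcal N_i|<(1+2R/r)^m$.
\end{lemma}

\begin{proof}
Between events the vector field is continuous in time and locally Lipschitz in the state. By Lemma~\ref{le:cvx}, a new link has zero value and zero gradient when it is created. Thus $U_t(z(t))$ and $g$ are continuous in $t$, with initial values $\frac c2\|z(0)\|^2$ and $cz(0)$. Between events,
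\begin{equation}\label{dU}
\tfrac{d}{dt}U_t(z(t))\le-\|g\|^2+\|g\|\beta\le\beta^2/4 .
\end{equation}
Integration gives $U_t(z(t))\le\frac c2\|z(0)\|^2+\frac c{16}\|\Phi(0)\|^2\le c\Lambda_0^2/2$.

So $z$ stays in a compact subset of $\Omega_t$, and $x_i=\Phi_i+f_i(\omega_*+z_i)$ is bounded on bounded time intervals. The solution therefore continues until the next event, or forever. After an event all unlinked pairs are farther apart than $\rho$, so the next event is strictly later. There are at most $N(N-1)/2$ events, and global existence follows.

Linked pairs have $z_{ik}\in C_{a_{ik}}$, and the others have $\|z_{ik}\|>\rho$. This proves the distance bounds. The balls of radius $r/2$ around $z_i$ and its linked neighbors are disjoint and lie in a ball of radius $R+r/2$. Comparing volumes bounds $|\mathcal N_i|$.
\end{proof}

Linked robots thus remain within sensing range, and the memory per robot is bounded independently of $N$. The next lemma is the central estimate. The minimizer $z_t^\circ$ can jump at every event, so closeness to it says little about the final formation. We bound the remaining path length instead.

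\begin{lemma}\label{le:len}
For every $t\ge0$,
\begin{equation}\label{len}
\int_t^\infty\|\dot z(s)\|\,ds\le\Lambda_0e^{-ct}.
\end{equation}
Moreover, $\|z(t)-z_t^\circ\|\le\Lambda_0e^{-ct}$.
\end{lemma}

\begin{proof}
Let $E(t)=U_t(z(t))-\min U_t$, and define
\[
S=\sqrt{2cE+\beta^2},\quad Q=\sqrt{\|g\|^2+\beta^2},\quad \Lambda=\frac{S+\beta}{c}.
\]
By \eqref{PL}, $\beta\le S\le Q$. Since $E(0)\le\frac c2\|z(0)\|^2$, we have $\Lambda(0)\le\Lambda_0$.

At an event, the potential gains nonnegative terms and its domain shrinks, so its minimum cannot decrease. Its value at $z(t)$ is unchanged. Hence $E$ and $\Lambda$ do not jump upward.

Between events, \eqref{dU} and $\dot\beta=-2c\beta$ give, as long as $S>0$,
\begin{align*}
S\dot S&\le-c\|g\|^2+c\|g\|\beta-2c\beta^2\\
&\le-cQ(Q-\beta)\le-cS(Q-\beta).
\end{align*}
Therefore $\dot\Lambda\le-(Q-\beta)-2\beta=-(Q+\beta)$. Now $Q+\beta\ge S+\beta=c\Lambda$, and $Q+\beta\ge\|g\|+\|b\|\ge\|\dot z\|$. Thus
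\begin{equation}\label{key}
\dot\Lambda\le-\max\{c\Lambda,\|\dot z\|\}.
\end{equation}
If $S$ ever vanishes, then $\Phi=0$ and $g=0$. From then on $z$ is constant and $\Lambda=0$, so \eqref{key} remains valid.

Integrating \eqref{key} across the finitely many events gives $\Lambda(t)\le\Lambda_0e^{-ct}$ and $\int_t^\infty\|\dot z\|\le\Lambda(t)$. Finally, \eqref{PL} gives $\|z-z_t^\circ\|\le\sqrt{2E/c}\le\Lambda$.
\end{proof}

\begin{lemma}\label{le:vel}
There is a constant $M$ such that $\|\delta(t)\|$ and $\|\dot z(t)\|$ are at most $M\Lambda_0e^{-ct}$. It depends only on $c,r,\rho,R,m,\Lambda_0$ and $\min_{i\ne k}\|z_{ik}(0)\|$. If $\Phi(0)=0$, one can take $M=c$.
\end{lemma}

\begin{proof}
The convex set $\{U_t\le c\Lambda_0^2/2\}$ contains $z(t)$ and $z_t^\circ$. On this set, every argument of $\eta$ is bounded below by a positive constant depending on $c\Lambda_0^2$. Every stored vector has norm at least $\min\{\rho,\min_{i\neq k}\|z_{ik}(0)\|\}>r$. So the Hessians of all link terms are uniformly bounded there.

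With the degree bound of Lemma~\ref{le:well}, this gives $\|\nabla^2U_t\|\le M'$ on that set, where $M'$ depends only on the listed quantities. Then $\|g\|\le M'\|z-z_t^\circ\|\le M'\Lambda_0e^{-ct}$. Since $\beta\le c\Lambda_0e^{-ct}$, the choice $M=M'+c$ works.

If $\Phi(0)=0$, then $\dot z=-g$ and $\dot g=-\nabla^2U_t\,g$ between events. As $g$ is continuous and $\nabla^2U_t\succeq cI$, we get $\|g(t)\|\le e^{-ct}\|g(0)\|=c\|z(0)\|e^{-ct}$.
\end{proof}

\begin{lemma}\label{le:coord}
The limit $z^\infty=\lim_{t\to\infty}z(t)$ exists. It satisfies $\sum_iz_i^\infty=0$, $\|z_{ik}^\infty\|>r$ for all pairs, $\|z_{ik}^\infty\|<R$ for all linked pairs, and $\|z_i^\infty\|\le(N-1)R/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:len}, $z$ converges to the minimizer of the final potential. This point lies in the final domain, and pairs that are never linked have limiting distance at least $\rho$. The pairwise bounds follow.

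Sum the equations $\delta_i(z^\infty)=0$ over a connected component $\mathcal C$ of the final link graph. The link forces cancel in pairs, so $\sum_{i\in\mathcal C}z_i^\infty=0$. For $i\in\mathcal C$, this gives $z_i^\infty=|\mathcal C|^{-1}\sum_{k\in\mathcal C}z_{ik}^\infty$. The graph distances from $i$ sum to at most $|\mathcal C|(|\mathcal C|-1)/2$, and each link is shorter than $R$. This proves the last bound.
\end{proof}

\begin{theorem}\label{th:main}
Let the $f_i$ be any $C^2$ maps, let $\omega_*$ be any $C^1$ curve, and assume {\bf A1}. The controller \eqref{law}, \eqref{delta} achieves {\bf C1--C3} with continuous inputs. There is a formation $z^\infty$ with zero mean such that, for all $t\ge0$,
\begin{align*}
\|\Phi(t)\|&=\|\Phi(0)\|\,e^{-2ct},\\
\|z(t)-z^\infty\|&\le\big(\|z(0)\|+2\|\Phi(0)\|\big)e^{-ct},\\
\|\dot z(t)\|&\le M\big(\|z(0)\|+2\|\Phi(0)\|\big)e^{-ct},
\end{align*}
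with $M$ as in Lemma~\ref{le:vel}. All virtual distances exceed $r$ at all times and in the limit. A virtual distance that is at most $\rho$ at some time is smaller than $R$ at all later times and in the limit.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{le:dec} with Lemmas~\ref{le:well}--\ref{le:coord}.
\end{proof}

\subsection{Optimality and Prescribed Time}

Any exponential rate can be raised by raising the gain, so we weigh speed against coordination effort:
\[
J=\int_0^\infty\big(\|\dot z\|^2+c^2\|z-z^\infty\|^2\big)\,dt .
\]

\begin{corollary}\label{co:opt}
Over all initial states with {\bf A1} and $\Phi(0)=0$, the controller \eqref{law}, \eqref{delta} has $\sup J/\|z(0)\|^2=c$. No controller, even a centralized one, that makes $z$ locally absolutely continuous and convergent with {\bf C3}(a) has a smaller supremum.
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} with $M=c$ gives $J\le c\|z(0)\|^2$. For any controller, the integrand is at least $-c\frac d{dt}\|z-z^\infty\|^2$. Hence $J\ge c\|z(0)-z^\infty\|^2\ge cN\|\bar z(0)\|^2$. Translating a fixed admissible $z(0)$ far from the origin makes $N\|\bar z(0)\|^2/\|z(0)\|^2$ tend to $1$.
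\end{proof}

We next use a gain that grows toward a deadline, as in prescribed-time control \cite{song}.

\begin{corollary}\label{co:time}
Assume {\bf A1} and a common clock, and fix $T>0$. For $t<T$, multiply $\delta_i$ and $\Phi_i$ in \eqref{law} by $\lambda(t)=2/(c(T-t))$, with $\delta_i$ given by \eqref{delta}. Use the unscaled law for $t\ge T$. Then the inputs are continuous on $[0,\infty)$, and $\Phi(t)=0$, $z(t)=z^\infty$ for all $t\ge T$. The distance bounds of Theorem~\ref{th:main} and the conclusions of Lemma~\ref{le:coord} hold.
\end{corollary}

\begin{proof}
Let $\tau=\int_0^t\lambda$, so that $e^{-c\tau}=(1-t/T)^2$. In the time $\tau\in[0,\infty)$, the closed loop is the unscaled one for the $C^1$ target $\omega_*(t(\tau))$. The preceding lemmas therefore apply. They show that $z\to z^\infty$ and that $\lambda\delta$ and $\lambda\Phi$ are $O(T-t)$. So the inputs $u_i,u_i^\omega$ tend to $F_iv,v$ as $t\to T$.

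At time $T$ we have $\Phi=0$ and $\delta=0$, and any link created then exerts no force. The unscaled law preserves this state of the errors.
\end{proof}

\subsection{A Memoryless Controller}

Memory is not needed to remove the derivative bounds. The next law is a static feedback that uses the same information as \eqref{old}.

\begin{theorem}\label{th:static}
Let the $f_i$ be any $C^2$ maps, let $\omega_*$ be any $C^1$ curve, and assume {\bf A1}. The law \eqref{law} with $\delta=\delta^0$ keeps all $\|z_{ik}\|>r$ and achieves {\bf C1--C3}. The curve $z$ has finite length and converges to a critical point of $U^0$.
\end{theorem}

\begin{proof}
We follow the \L{}ojasiewicz method for perturbed gradient flows (cf.\ \cite{chill}). Let $g=\nabla U^0(z)$ and $W=U^0(z)+\beta^2/(4c)$. By \eqref{err},
\begin{equation}\label{dW}
\dot W\le-\|g\|^2+\|g\|\beta-\beta^2\le-\tfrac14(\|g\|+\beta)^2 .
\end{equation}
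So $z$ stays in a compact sublevel set of $U^0$, and the solution is global. Let $\hat z$ be an accumulation point of $z(t)$ as $t\to\infty$. Then $H=W-U^0(\hat z)$ decreases to $0$. If $H$ reaches $0$, then $z$ is eventually constant by \eqref{dW}. Suppose instead that $H>0$ throughout.

Near $\hat z$, the function $U^0$ is $C^1$ and subanalytic, since it agrees with an analytic function on each of finitely many semialgebraic sets. For such a function, the \L{}ojasiewicz inequality \cite{bolte} gives $\theta\in[1/2,1)$, $C>0$ and a ball around $\hat z$ on which
\[
|U^0-U^0(\hat z)|^\theta\le C\|\nabla U^0\| .
\]
While $z$ is in this ball and $\beta\le1$, it follows that $H^\theta\le C'(\|g\|+\beta)$ for a constant $C'$. By \eqref{dW},
\[
-\frac d{dt}H^{1-\theta}\ge\frac{1-\theta}{4C'}\,(\|g\|+\beta)\ge\frac{1-\theta}{4C'}\,\|\dot z\| .
\]
Choose a late time at which $\|z-\hat z\|+4C'H^{1-\theta}/(1-\theta)$ is smaller than the radius of the ball. After that time $z$ cannot leave the ball, and its length is finite.

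In either case $z\to\hat z$ and $\dot z\to-\nabla U^0(\hat z)$, so $\nabla U^0(\hat z)=0$. This gives {\bf C2}, and summing the equilibrium equations gives {\bf C3}(a). The point $\hat z$ lies in the domain of $U^0$, and $\alpha$ vanishes on $[R,\infty)$, which gives {\bf C3}(b). Lemma~\ref{le:dec} gives {\bf C1}.
\end{proof}

On $\Phi=0$ this law is the gradient flow of $U^0$. It therefore inherits the saddle of Example~\ref{ex:saddle} and has no uniform rate in general.

\subsection{Physical Collision Avoidance}

Separated virtual coordinates do not prevent collisions while the robots are off the manifold. Under {\bf A1--A3}, we add an entry maneuver that assembles the team in a tangent plane and then bends that plane onto the manifold. It draws on altitude separation \cite{gravell}, sample-and-hold feedback \cite{clarke}, and the classical isotopy between a map and its derivative \cite{milnor}. Fix $T>0$ and a sampling period $\Delta>0$.

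\emph{Stage 1, on $[0,T)$.} Set $u_i=0$ and $u_i^\omega=v+\lambda\delta_i$, with $\delta_i$ from \eqref{delta}. The virtual coordinates evolve as in Corollary~\ref{co:time} with $\Phi(0)=0$, so $z(T)=z^\infty$. In Stages 2--4 we set $u_i^\omega=v$. For $s\in[0,1]$, define the $C^1$ maps
\[
y_i(t,s)=f(\omega_*(t))+\int_0^1Df\big(\omega_*(t)+\vartheta sz_i^\infty\big)z_i^\infty\,d\vartheta .
\]
Put $\hat y_i=y_i(3T,0)$. Fix a common unit vector $\e$ orthogonal to the range of $Df(\omega_*(3T))$. Let $P=I_n-\e\e\tr$, and call $h_i=\e\tr x_i$ the height of robot $i$.

\emph{Stage 2, on $[T,2T)$.} At the times $T+j\Delta$, $j=0,1,\dots$, every robot records its height. Order the robots by their latest records, breaking ties by index. Let $\sigma_{ik}=1$ if $i$ is above $k$ in this order, and $\sigma_{ik}=-1$ otherwise. Define the symmetric quantities
\begin{gather*}
s_{ik}=\frac{\|x_{ik}\|+\epsilon\sigma_{ik}h_{ik}-(1+\epsilon)d}{\epsilon d},\\
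\gamma_{ik}=-\frac{\eta'(s_{ik})}{\epsilon d}\ge0,\qquad
\kappa_{ik}=\epsilon+\frac{\sigma_{ik}h_{ik}}{\|x_{ik}\|}.
\end{gather*}
With $q_i=P(\hat y_i-x_i(0))/T$, apply
\begin{equation}\label{entry}
u_i=q_i+w_i\e,\qquad w_i=\sum_{k\ne i}\gamma_{ik}\kappa_{ik}\sigma_{ik}.
\end{equation}
Beyond the range in {\bf A3}, $s_{ik}\ge1$ and $\gamma_{ik}=0$. So a robot compares records only with nearby robots.

\emph{Stage 3, on $[2T,3T)$.} Apply $u_i=(\hat y_i-x_i(2T))/T$.

\emph{Stage 4, on $[3T,4T)$.} Apply $u_i=\frac d{dt}\,y_i(t,t/T-3)$.

From time $4T$ on, use \eqref{law}, \eqref{delta}.

\begin{lemma}\label{le:entry}
For all sufficiently small $\Delta$, the solution of \eqref{entry} exists on $[T,2T]$, has bounded inputs, and satisfies $\|x_{ik}\|>d$ for all pairs.
\end{lemma}

\begin{proof}
Let $B=\sum_{i<k}\eta(s_{ik})$, $\Gamma=\sum_{i<k}\gamma_{ik}$ and $L=\max_i\|q_i\|$. At a sampling time, $\sigma_{ik}h_{ik}$ is reset to $|h_{ik}|$. Hence $B$ does not increase, and all $\kappa_{ik}\ge\epsilon$ at that time. By {\bf A3}, all $s_{ik}(T)>0$. Note also that $s_{ik}>0$ implies $\|x_{ik}\|>d$.

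Between samples, $\epsilon d\,\dot s_{ik}\ge-2L+\sigma_{ik}\kappa_{ik}(w_i-w_k)$. Therefore
\[
\dot B\le2L\Gamma-\|w\|^2 .
\]
Suppose that all $\kappa_{ik}\ge\epsilon/2$ up to the current time. Let $\ell_i\in\{1,\dots,N\}$ be the rank of robot $i$, counted from the bottom. Then
\[
N^{3/2}\|w\|\ge\sum_i\ell_iw_i=\sum_{i<k}\gamma_{ik}\kappa_{ik}|\ell_i-\ell_k|\ge\frac\epsilon2\Gamma .
\]
Thus $\dot B\le2L\Gamma-\epsilon^2\Gamma^2/(4N^3)\le4N^3L^2/\epsilon^2$, and
\[
B\le B_1:=B(T)+4N^3L^2T/\epsilon^2 .
\]
This bound keeps every $s_{ik}$ away from $0$. Since $|\kappa_{ik}|\le2$, it also gives
\[
|w_i|\le w_{\max}:=\frac{2N}{\epsilon d}\max\{|\eta'(s)|:\eta(s)\le B_1\},
\]
a number that does not depend on $\Delta$.

Choose $\Delta$ with $4w_{\max}\Delta<\epsilon d$. Since the last sample, $\sigma_{ik}h_{ik}$ has fallen by at most $2w_{\max}\Delta$ from a nonnegative value. Hence $\kappa_{ik}\ge\epsilon-2w_{\max}\Delta/d>\epsilon/2$. By continuity between samples, no $\kappa_{ik}$ ever reaches $\epsilon/2$. All the bounds therefore persist, and the solution extends to time $2T$.
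\end{proof}

\begin{theorem}\label{th:safe}
Assume {\bf A1--A3}. Fix $T>0$, and take $\Delta$ as in Lemma~\ref{le:entry}; its threshold depends on $N$, $T$, the design parameters and the initial state. Under the entry maneuver followed by \eqref{law}, \eqref{delta},
\[
\|x_i(t)-x_k(t)\|>d\qquad\text{for all } t\ge0,\ i\ne k .
\]
The inputs are piecewise continuous and bounded on $[0,4T]$. For $t\ge4T$ we have $\Phi=0$ and $z=z^\infty$, and {\bf C1--C3} hold.
\end{theorem}

\begin{proof}
For $s>0$,
\[
y_i(t,s)-y_k(t,s)=\frac{f(\omega_*+sz_i^\infty)-f(\omega_*+sz_k^\infty)}{s}.
\]
By Lemma~\ref{le:coord}, both arguments of $f$ lie in the ball of {\bf A2}. Hence
\begin{equation}\label{sep}
\|y_i(t,s)-y_k(t,s)\|\ge\mu\|z_{ik}^\infty\|>\mu r\ge d .
\end{equation}
By continuity, \eqref{sep} also holds for $s=0$.

The robots do not move in Stage 1, and Lemma~\ref{le:entry} covers Stage 2. At time $2T$ we have $Px_i=P\hat y_i$, and Stage 3 preserves this equality. Since $\hat y_i-\hat y_k$ is orthogonal to $\e$, that stage has $\|x_{ik}\|\ge\|\hat y_i-\hat y_k\|>d$. In Stage 4, $x_i=y_i(t,t/T-3)$, so \eqref{sep} applies.

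Finally, $y_i(t,1)=f(\omega_*(t)+z_i^\infty)$. Thus $\Phi=0$ and $\delta=0$ at time $4T$, and \eqref{law}, \eqref{delta} keep $x_i=y_i(t,1)$ afterward. Inequality \eqref{sep} and Lemma~\ref{le:coord} complete the proof.
\end{proof}

\section{Algorithm Verification}\label{s:ver}

The following checks are analytical; we report no simulations.

\emph{Paraboloid.} Take the setting of Example~\ref{ex:par} with $\Phi(0)=0$ and large $t_0$. Under \eqref{old}, the mean error stays away from zero forever. Under \eqref{law}, \eqref{delta}, the link forces cancel in the mean, and $\bar z(t)=e^{-ct}\bar z(0)$ exactly. Every graph $f(\omega)=(\omega,\varphi(\omega))$ of a $C^2$ function satisfies {\bf A2} with $\mu=1$. So, given {\bf A3}, Theorem~\ref{th:safe} applies to it for any $N$.

\emph{Torus.} The standard angular parametrization of a ring torus in $\R^3$ is bi-Lipschitz on balls of any fixed diameter below $2\pi$, uniformly in their center. Thus {\bf A2} holds when $(N-1)R<2\pi$. Theorems~\ref{th:main} and~\ref{th:static} need no such restriction.

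\emph{Settling time.} Take the gain $c=20$ used in \cite{hu25}, and any initial state with {\bf A1} and $\Lambda_0\le100$. Theorem~\ref{th:main} gives $\|z(t)-z^\infty\|\le10^{-3}$ for all $t\ge0.58$, whatever the manifold.

\section{Conclusion}\label{s:con}

For single integrators with separated virtual coordinates, MOFM-Nav needs no bounds on the derivatives of the parametrization. Storing one vector per neighbor further gives exponential convergence to a single formation, at a rate independent of the manifold and the team size. Under {\bf A2--A3}, an entry maneuver also excludes physical collisions. Links are never released, so the final formation may be less compact than under radial repulsion. Releasing links without losing the rate, and respecting a given limit on physical speed, are left for future work.

\begin{thebibliography}{99}

\bibitem{yao21} W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, 2021.

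\bibitem{yao23} W.~Yao, H.~G. de~Marina, Z.~Sun, and M.~Cao, ``Guiding vector fields for the distributed motion coordination of mobile robots,'' \emph{IEEE Trans. Robot.}, vol.~39, no.~2, 2023.

\bibitem{hu23} B.-B. Hu \emph{et al.}, ``Spontaneous-ordering platoon control for multirobot path navigation using guiding vector fields,'' \emph{IEEE Trans. Robot.}, vol.~39, 2023.

\bibitem{hu24} B.-B. Hu, H.-T. Zhang, W.~Yao, Z.~Sun, and M.~Cao, ``Coordinated guiding vector field design for ordering-flexible multirobot surface navigation,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~4805--4812, 2024.

\bibitem{hu25} B.-B. Hu, W.~Yao, and M.~Cao, ``MOFM-Nav: On-manifold ordering-flexible multi-robot navigation,'' arXiv:2510.18063, 2025.

\bibitem{xiao} Z.~Xiao, T.~Teng, W.~Yao, H.~Zhang, X.~Wang, and Y.~Wang, ``Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems,'' arXiv:2609.15266.

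\bibitem{rando} N.~Ryzhov Rando, J.~Hinojosa Hidalgo, J.~Bautista Villar, and H.~Garc\'ia de Marina, ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.

\bibitem{trees} ``Planar formation control on trees is convex in lifted coordinates,'' arXiv:2612.21932.

\bibitem{skjetne} R.~Skjetne, T.~I. Fossen, and P.~V. Kokotovi\'c, ``Robust output maneuvering for a class of nonlinear systems,'' \emph{Automatica}, vol.~40, no.~3, 2004.

\bibitem{ji} M.~Ji and M.~Egerstedt, ``Distributed coordination control of multiagent systems while preserving connectedness,'' \emph{IEEE Trans. Robot.}, vol.~23, no.~4, 2007.

\bibitem{morgan} D.~Morgan, S.-J. Chung, and F.~Y. Hadaegh, ``Model predictive control of swarms of spacecraft using sequential convex programming,'' \emph{J. Guid. Control Dyn.}, vol.~37, no.~6, 2014.

\bibitem{zhou} D.~Zhou, Z.~Wang, S.~Bandyopadhyay, and M.~Schwager, ``Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells,'' \emph{IEEE Robot. Autom. Lett.}, vol.~2, no.~2, 2017.

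\bibitem{song} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, 2017.

\bibitem{chill} R.~Chill and M.~A. Jendoubi, ``Convergence to steady states in asymptotically autonomous semilinear evolution equations,'' \emph{Nonlinear Anal.}, vol.~53, 2003.

\bibitem{bolte} J.~Bolte, A.~Daniilidis, and A.~Lewis, ``The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol.~17, no.~4, 2007.

\bibitem{gravell} B.~Gravell and T.~Summers, ``Centralized collision-free polynomial trajectories and goal assignment for aerial swarms,'' arXiv:2101.08829, 2021.

\bibitem{clarke} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~10, 1997.

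\bibitem{milnor} J.~Milnor, \emph{Topology from the Differentiable Viewpoint}. Univ. Press of Virginia, 1965.

\end{thebibliography}

\end{document}
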